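# A Short Proof of a Corrected Performance Theorem for Flow Control in Random Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matei, Gueye and Baras proposed a queue-based flow control algorithm for supply chains whose links fail at random. Their main theorem asserts a backlog of order $1+\delta$ and a profit within $O(1/\delta)$ of the optimum, where $\delta>0$ is a design parameter. We show that the profit claim is false as stated, and we give a short, self-contained proof of a corrected theorem. We assume i.i.d. states and demands, initially empty queues, and concave link profits that are continuously differentiable up to zero flow. The backlog is then $O(1+\delta)$ on every sample path, without any interior point assumption. For demands of finite variance, the profit is at least the best expected one-slot profit minus $O(1/\delta)$. This benchmark equals the claimed optimum when profits are affine or links never fail. Replacing the profit in the algorithm by its tangent at the running average of the flows recovers the claimed optimum without that restriction.

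## I. Introduction

A firm that ships goods through factories and warehouses must route them without knowing which links will be available or what the markets will demand. Matei, Gueye and Baras [5] address this problem with a distributed algorithm driven by virtual queues. Their main result, Theorem 5.2 of [5], states that for every $\delta>0$

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}E\{\text{total backlog at time }\tau\}\le\frac{BN+\delta h_{max}}{\mu_{max}},\tag{1}$$

$$\liminf_{t\to\infty}h(\bar\mu(t))\ge h^*-\frac{BN}{\delta}.\tag{2}$$

Here $h$ is the profit, $\bar\mu(t)$ is the time average of the expected flows, and $h^*$ is the optimal profit. The constants are recalled in Section V. A journal version appeared as [6], but all our statements about the theorem refer to the report [5].

**The theorem cannot be proved as printed.** In Example 7.1 all the assumptions of [5] hold, yet the profit stays below $h^*$ by a fixed amount for all large $\delta$. The constants also need care: the backlog depends on the marginal profit at zero flow, and the profit loss depends on the variability of the demand.

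The argument in [5] uses a characterization of the capacity region and a Lyapunov optimization theorem, both adapted from [2]. It also uses two perturbed optimization problems and a continuity property of their solutions. The standard backlog bound of [2] requires slack in all constraints, which is impossible for an equality written as two inequalities. Neely's simplified analysis [8] replaces slack by a Lagrange multiplier. Its backlog bound grows like $\sqrt t$, so it does not give (1).

Our proof uses none of these tools. It rests on one observation: the sum of the two queues that represent a conservation constraint never decreases, and it grows only when one of them is drained. Bounding their difference therefore bounds both, and the difference is bounded because the algorithm ships only where shipping pays. One telescoping sum then gives the profit bound.

Several ingredients are known. The telescoping sum is the drift-plus-penalty argument [2], [8]. Sample-path queue bounds obtained from a threshold property of the decisions appear in [7] and, closest to our argument, in Huang and Neely [3]. A single signed queue for an equality constraint is described in [8]. Scheduling by the gradient at an average of past decisions is due to [1], [4], and was combined with queues in [10], [11]. Our treatment of the running average follows [9]. What we add is the analysis of the queue pair, the resulting proof, and the counterexamples.

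Sections II–IV describe the model, the optimization problem and the algorithms. Section V contains the theorem and its proof. Section VI treats several firms, and Section VII gives the counterexamples.

## II. Supply chain model

The network of [5] has $N$ nodes in five layers. Layer 0 is the firm, layer 1 contains the manufacturers, layers 2 and 3 contain the entrances $i$ and exits $i'$ of the warehouses, and layer 4 is the set $\mathcal R$ of retailers. Every link goes from one layer to the next. The nodes in layers 1–3 are called *internal* and form the set $\mathcal I$.

For a flow vector $x=(x_{i,j})$, let $a_i(x)$ and $b_i(x)$ be the total flows into and out of node $i$. The state $S(t)$ specifies the links that are active in slot $t$. The flows available in state $s$ form the compact convex set

$$X(s)=\{x\ge0:\ x\text{ vanishes on inactive links},\ b_i(x)\le\mu_i^{max}\text{ for all }i\}.$$

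Let $c_i$ be the largest inflow or outflow at node $i$ that these sets allow, and let $c=\max_i c_i$. The demand at retailer $r$ is $d_r(t)\ge0$.

*Assumption 2.1:* The pairs $(S(t),d(t))$ are i.i.d., the state takes finitely many values, and the means $\bar d_r=E\{d_r(t)\}$ are finite.

*Assumption 2.2:* The profit is a sum over links, $h(x)=\sum_e h_e(x_e)$. Each $h_e$ is concave and continuously differentiable on the closed interval $[0,c]$.

In [5], $h_e$ is a concave revenue minus a convex cost, with revenue only on the links into retailers. We put $L=\max\{0,\max_e h_e'(0)\}$, so that $h_e'\le L$ on $[0,c]$. The interior point assumption of [5] is not needed.

## III. Formulation of the stochastic optimization problem

A *policy* $y$ assigns a flow $y(s)\in X(s)$ to each state. It is *feasible* if its mean $\bar y=E\{y(S)\}$ satisfies

$$a_i(\bar y)=b_i(\bar y)\quad(i\in\mathcal I),\qquad a_r(\bar y)\le\bar d_r\quad(r\in\mathcal R).\tag{3}$$

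We distinguish two optimal values:

$$h^*=\max_{y\text{ feasible}}h(E\{y(S)\}),\qquad h^\circ=\max_{y\text{ feasible}}E\{h(y(S))\}.$$

Both are attained, since the feasible policies form a compact set containing zero. Randomized policies improve neither value, since $X(s)$ is convex and $h$ is concave. Thus $h^*$ is the optimum in (2), namely the value of problem (13) in [5]. Jensen's inequality gives $h^\circ\le h^*$.

*Remark 3.1:* Suppose that at each node either the outgoing links never fail or they all have affine profits. Then $h^\circ=h^*$. Indeed, take a policy attaining $h^*$ and replace the flows out of the nodes of the first kind by their means. The result is a feasible policy $y$ with the same mean, and $E\{h(y(S))\}=h(\bar y)$.

## IV. Flow control algorithm

### A. Virtual queues

Let $\mu(t)\in X(S(t))$ be the flow chosen in slot $t$, and write $a_i(t),b_i(t)$ for its inflows and outflows. As in [5], each internal node keeps two queues and each retailer keeps one:

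$$\begin{aligned}
U_i^1(t+1)&=\max\{U_i^1(t)-b_i(t),0\}+a_i(t),\\
U_i^2(t+1)&=\max\{U_i^2(t)-a_i(t),0\}+b_i(t),\\
U_r(t+1)&=\max\{U_r(t)-d_r(t),0\}+a_r(t).
\end{aligned}\tag{4}$$

All queues start empty. The *price* of a node is $0$ at the firm, $p_i=U_i^1-U_i^2$ at an internal node, and $p_r=U_r$ at a retailer. The backlog of an internal node is $Z_i=U_i^1+U_i^2$. Define

$$P_t(x)=\sum_{(i,j)}\big(p_j(t)-p_i(t)\big)x_{i,j}=\sum_{i\in\mathcal I\cup\mathcal R}p_i(t)\big(a_i(x)-b_i(x)\big).$$

### B. Algorithm description

We consider two algorithms of the form

$$\mu(t)\in\arg\max_{x\in X(S(t))}\big[\delta h^t(x)-P_t(x)\big],\tag{5}$$

with ties broken by any measurable rule that does not look ahead.

- *Original algorithm:* $h^t=h$. Problem (5) separates over the sending nodes, and its parts are exactly problems (22)–(29) of [5].
- *Tangent algorithm:* $h^t(x)=h(m(t))+\nabla h(m(t))\cdot(x-m(t))$, where $m(t)=\frac1t\sum_{\tau<t}\mu(\tau)$ and $m(0)=0$.

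The tangent algorithm is also distributed and needs no statistics. It coincides with the original one when $h$ is affine.

In both cases $h^t$ is determined before slot $t$ and is a sum of link terms with slopes at most $L$. Setting the flow on one link to zero keeps a vector in $X(S(t))$ and cannot improve (5). Hence

$$\mu_{i,j}(t)>0\quad\Longrightarrow\quad p_j(t)\le p_i(t)+\delta L.\tag{6}$$

## V. Performance analysis

Let $\bar\mu(t)=\frac1t\sum_{\tau<t}E\{\mu(\tau)\}$, and put

$$\theta=\delta L+2c,\qquad K_\delta=\sum_{i\in\mathcal I}c_i^2+\frac12\sum_{r\in\mathcal R}\Big(c_r^2+E\big\{\min(d_r^2,\,8\theta d_r)\big\}\Big).$$

**Theorem 5.1:** Let Assumptions 2.1 and 2.2 hold, let the queues start empty, and let $\delta>0$.

(a) Under either algorithm, the backlog of every node is at most $4\theta$ at all times and on every sample path. Moreover, $\bar\mu(t)$ violates each constraint in (3) by at most $4\theta/t$.

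(b) Under the original algorithm, $\liminf_{t\to\infty}h(\bar\mu(t))\ge h^\circ-K_\delta/\delta$.

(c) Under the tangent algorithm, $\liminf_{t\to\infty}h(\bar\mu(t))\ge h^*-K_\delta/\delta$.

If the demands have finite variance, then $K_\delta$ is bounded in $\delta$. In any case $K_\delta/\delta\to0$ as $\delta\to\infty$, by dominated convergence.

### A. The queues

We drop indices when possible and mark values at time $t+1$ with a hat. At an internal node, let $\rho^1=\max\{b-U^1,0\}\le b$ and $\rho^2=\max\{a-U^2,0\}\le a$ be the unused services. Then (4) reads

$$\hat U^1=U^1+(a-b)+\rho^1,\qquad \hat U^2=U^2-(a-b)+\rho^2.\tag{7}$$

Adding and subtracting gives

$$\hat Z-Z=\rho^1+\rho^2\ge0,\qquad -2b\le\hat p-p\le2a.\tag{8}$$

The bound $\hat p-p\le2a$ also holds at a retailer. Finally, a drained queue contains only its new arrivals, so

$$\rho^k>0\quad\Longrightarrow\quad\hat U^k\le c.\tag{9}$$

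**Lemma 5.1:** Under either algorithm, the backlog of every node is always at most $4\theta$.

*Proof:* We show by induction on time that every price in layer $k$ lies in $[-(4-k)\theta,\ k\theta]$. This holds at time $0$, and the firm's price never changes.

If the price of a node $j$ in layer $k$ rises, then by (8) some link $(i,j)$ carries flow. By (6),
$$\hat p_j\le p_i+\delta L+2c\le k\theta.$$
If the price of an internal node $i$ in layer $k$ falls, then some link $(i,j)$ carries flow, and
$$\hat p_i\ge p_j-\delta L-2c\ge-(4-k)\theta.$$
Retailer prices are never negative, so the induction is complete.

Thus $U_r\le4\theta$ at retailers and $|p|\le3\theta$ at internal nodes. The backlog $Z$ starts at zero. In any slot in which it grows, (8) and (9) give
$$\hat Z=|\hat p|+2\min\{\hat U^1,\hat U^2\}\le3\theta+2c\le4\theta.\qquad\blacksquare$$

### B. The profit

**Lemma 5.2:** Under either algorithm, every feasible policy $y$ satisfies

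$$\liminf_{t\to\infty}\frac1t\sum_{\tau<t}E\big\{h^\tau(\mu(\tau))-h^\tau(y(S(\tau)))\big\}\ge-\frac{K_\delta}{\delta}.$$

*Proof:* By (9), $(\hat U^k)^2\le(\hat U^k-\rho^k)^2+2c\rho^k$. With (7) and (8), this gives at an internal node

$$\tfrac12\big[(\hat U^1)^2+(\hat U^2)^2\big]\le\tfrac12\big[(U^1)^2+(U^2)^2\big]+p(a-b)+(a-b)^2+c(\hat Z-Z).$$

At a retailer,

$$\hat U^2\le\min\{(U-d)^2,U^2\}+2Ua+a^2=U^2+2U(a-d)+a^2+\min\{d^2,2Ud\},$$

where the superscripts are squares.

Let $V(t)$ be half the sum of the squares of all queues, minus $c\sum_{i\in\mathcal I}Z_i(t)$. Add the internal inequalities and half of each retailer inequality. Since $|a_i-b_i|\le c_i$, $a_r\le c_r$, $U_r\le4\theta$, and $d(t)$ is independent of the past,

$$E\{V(t+1)-V(t)\}\le K_\delta+E\Big\{P_t(\mu(t))-\sum_r p_r(t)\bar d_r\Big\}.$$

By (5),

$$P_t(\mu(t))\le P_t(y(S(t)))+\delta\big[h^t(\mu(t))-h^t(y(S(t)))\big].$$

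The state $S(t)$ is independent of the prices, so $E\{P_t(y(S(t)))\}=E\{P_t(\bar y)\}$. By (3) and $p_r\ge0$, this is at most $E\{\sum_r p_r(t)\bar d_r\}$. Therefore

$$E\{V(t+1)-V(t)\}\le K_\delta+\delta E\big\{h^t(\mu(t))-h^t(y(S(t)))\big\}.$$

Average over time. The left side telescopes and its average tends to zero, because $V$ is bounded by Lemma 5.1. ∎

*Proof of Theorem 5.1:* (a) The backlog bound is Lemma 5.1. By (4), the sums of $a_i-b_i$, $b_i-a_i$ and $a_r-d_r$ over the slots $\tau<t$ are at most $U_i^1(t)$, $U_i^2(t)$ and $U_r(t)$, respectively. Take expectations and divide by $t$.

(b) Apply Lemma 5.2 to a policy attaining $h^\circ$. Jensen's inequality gives $h(\bar\mu(t))\ge\frac1t\sum_{\tau<t}E\{h(\mu(\tau))\}$, and the claim follows.

(c) Apply Lemma 5.2 to a policy $y$ attaining $h^*$. The function $h^\tau$ is affine, independent of $S(\tau)$, and at least $h$. Hence

$$E\{h^\tau(y(S(\tau)))\}=E\{h^\tau(\bar y)\}\ge h^*.$$

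Next, $m(\tau+1)-m(\tau)=(\mu(\tau)-m(\tau))/(\tau+1)$. The mean value theorem and the uniform continuity of $\nabla h$ give

$$(\tau+1)\,h(m(\tau+1))-\tau\,h(m(\tau))=h^\tau(\mu(\tau))+o(1)$$

as $\tau\to\infty$, uniformly over sample paths. Summing and using Jensen's inequality,

$$h(\bar\mu(t))\ge E\{h(m(t))\}=\frac1t\sum_{\tau<t}E\{h^\tau(\mu(\tau))\}+o(1),$$

and the claim follows. ∎

For nonempty initial queues, the same proof works once the largest initial backlog of a node is added to $\theta$.

### C. Comparison with the printed theorem

In [5], $B=\frac{2}{\bar N}\sum_i(\mu_i^{max})^2$, where $\bar N<2N$ is the number of queues, and $\mu_{max}=\min_i\mu_i^{max}$. The constant $h_{max}$ is any upper bound on the excess of the long-run expected one-slot profit over $h^*$, so it may be enlarged. The numbers $\mu_r^{max}$ may also be enlarged without changing the model or the algorithm, since retailers have no outgoing links.

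**Corollary 5.1:** Let the hypotheses of Theorem 5.1 hold.

(i) Inequality (1) holds for both algorithms and all $\delta>0$, provided that $h_{max}\ge4NL\mu_{max}$ and the $\mu_r^{max}$ are large enough that $B\ge8c\mu_{max}$.

(ii) Suppose that the tangent algorithm is used, or that $h^\circ=h^*$. Then (2) holds for all $\delta>0$ if each $\mu_i^{max}$ also bounds the inflow and any demand at node $i$. It also holds if the demands have finite variance and the $\mu_r^{max}$ are large enough.

*Proof:* The total backlog is at most $4N\theta=8Nc+4NL\delta$, which gives (i). In the first case of (ii), $K_\delta\le\sum_i(\mu_i^{max})^2=B\bar N/2\le BN$. In the second case, $\sup_\delta K_\delta$ is finite and does not depend on the $\mu_r^{max}$, while $B$ grows without bound with them. ∎

*Remark 5.1:* Two steps of the argument in [5] fail. First, it replaces $E\{h(y(S))\}$ by the possibly larger $h(\bar y)$. Second, it compares the queues $U^1$ with one policy and the queues $U^2$ with another, and concludes that the drift is negative at all large backlogs. This conclusion contradicts (8). If all internal queues equal $u$ and the retailer queues are empty, then the sum of squares cannot decrease, however large $u$ is.

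## VI. Extension to multiple firms

In the multiple-firm model of [5], the firms share the retailers and the objective is a positively weighted sum of their profits. Place all firms in layer 0 with price zero, and let $h$ be this weighted sum. We never used that layer 0 has only one node, so Theorem 5.1 holds for this model under the same hypotheses.

## VII. Counterexamples

All examples use the chain $1\to2\to3\to3'\to4$ with every $\mu_i^{max}=1$. Thus $c=\mu_{max}=1$ and $BN=50/7$. Only the last link has a revenue or a cost.

In each example the mean demand is $1$ and every link is active with probability at least $1/2$. The mean flows $\frac18(0,1,2,3)$ and $\frac18(3,2,1,0)$ are therefore achievable, so the interior point assumption of [5] holds with $\epsilon_1=\epsilon_2=1/8$.

**Example 7.1 (no constant makes (2) true for the original algorithm).** Let $d\equiv1$. The last link is active with probability $1/2$, and the others never fail. A flow $z$ on the last link has revenue $z$ and cost $z^2$. Sending $1/2$ on the first three links, and $1$ on the last whenever it is active, is feasible and attains $h^*=1/4$.

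The first three links have zero profit, so (6) holds on them with $L=0$. The induction for the upper bounds in Lemma 5.1 then gives $p_{3'}\le6$ for every $\delta$. When the last link is active, its flow maximizes

$$\delta(z-z^2)+(p_{3'}-p_4)z$$

over $[0,1]$, and so is at most $1/2+3/\delta$. For $\delta\ge18$ its mean is therefore at most $1/3$, and

$$h(\bar\mu(t))\le\frac29=h^*-\frac1{36}\qquad\text{for all }t\ge1.$$

Hence (2) fails for large $\delta$, whatever constant replaces $BN$.

**Example 7.2 (the backlog depends on the slope at zero).** Let $d\equiv1$, so that $p_4\le1$. The link $(3,3')$ is active with probability $1/2$, and the others never fail. The revenue is $f(z)=\sqrt{z+\eta}$ with $0\le\eta\le1$, and there is no cost. We run the original algorithm.

Fix $0<M<\delta f'(0)-1$, and choose $z_M\in(0,1]$ with $\delta f'(z_M)>M+1$. While $Z_{3'}\le M$, we have $p_{3'}-p_4\ge-M-1$, so the last link carries at least $z_M$. If $(3,3')$ is inactive in such a slot, (7) shows that $p_{3'}$ falls by at least $z_M$. Since $|p_{3'}|\le Z_{3'}$, an outage longer than $2M/z_M$ slots forces $Z_{3'}>M$.

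Such an outage occurs almost surely, and $Z_{3'}$ never decreases. By monotone convergence,

$$\lim_{t\to\infty}E\{Z_{3'}(t)\}\ge\delta f'(0)-1=\frac{\delta}{2\sqrt\eta}-1.$$

The profit lies in $[0,2]$, so $h_{max}=2$ is admissible in [5]. With this choice, (1) fails for small $\eta>0$.

For $\eta=0$ the expected backlog tends to infinity. A finite slope at zero therefore cannot be dropped from Assumption 2.2. The revenue used in the simulations of [5] has infinite slope at zero and is not covered by Theorem 5.1.

**Example 7.3 (the loss depends on the variability of the demand).** No link fails, the revenue is $z$, and there is no cost. The demand equals $n$ with probability $1/n$ and is zero otherwise. Then $h^\circ=h^*=1$, and the two algorithms coincide.

By (4), $\hat U_4-U_4=a_4-\min\{U_4,d\}$. Lemma 5.1 gives $E\{\min(U_4,d)\}\le4\theta/n$, and so

$$\limsup_{t\to\infty}h(\bar\mu(t))\le\frac{4(\delta+2)}{n}.$$

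For $\delta=20$ and $n=200$ this bound is $0.44$, whereas (2) asserts a profit above $0.64$.

## VIII. Conclusions

For i.i.d. inputs and concave link profits that are continuously differentiable up to zero flow, the algorithm of [5] keeps its queues bounded on every sample path. Its profit guarantee holds with respect to $h^\circ$ and can fail with respect to $h^*$. The tangent algorithm restores the guarantee with respect to $h^*$, with loss $O(1/\delta)$ when the demands have finite variance. Both results follow from one induction and one drift inequality.
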